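# Stability thresholds and optimal cluster sizes for clustered filters of large isotropic Markov jump linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustered filters of Costa and de Saporta interpolate between the Markovian linear estimator and the Kalman filter. We ask how large the clusters can be, and how their sizes should be chosen, when no two modes resemble each other. We take a fixed Markov chain with positive transition probabilities, a sensor measuring a fraction $\alpha\in(0,1)$ of the state, and mode matrices that are multiples of independent Gaussian matrices or of independent random rotations. For every partition, the growth rate that governs boundedness of the mean square error converges almost surely, as the state dimension grows, to a limit given by a scalar recursion. The limit vanishes exactly when no cluster has more than $1/(1-\alpha)$ states.

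For independent, equally likely modes of equal magnitude, the limit is the spectral radius of an explicit operator, with a closed form for clusters of equal size. In this case we also minimize it over partitions with a given number of clusters. For Gaussian modes, the most nearly equal sizes are always optimal. For rotations, once the number of modes is large enough, all clusters but one must have about $\max\{1,\alpha/(1-\alpha)\}$ states.

## 1 Introduction

The Kalman gains of a Markov jump linear system (MJLS) depend on the whole path of the chain, whereas the gains of the Markovian linear minimum mean square estimator (LMMSE) depend only on its current state [5]. Costa and de Saporta [4] joined the two by a lattice of filters. The Markov states are partitioned into clusters, and the gain may depend on the current state and on the past clusters. The number of gains of this clustered LMMSE (CLMMSE) is set by the number of clusters. The choice of the clusters is left open in [4], where an example suggests isolating a mode that differs from the rest. This gives no guidance when all modes are equally unlike each other. What does a cluster of $m$ states cost then, and should the clusters have the same size?

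Stability has been studied at the ends of the lattice. For the LMMSE it is a matter of mean square detectability [5], and related tests cover gains that depend on a finite history [7]. For the Kalman filter there are thresholds for a fixed plant with random measurements, see e.g. [10, 12]. We know of no exact threshold for the intermediate filters of [4]. Random matrix methods have been applied to Riccati and linear matrix recursions whose coefficients are drawn afresh at each step [9, 13]. In an MJLS the same $N$ matrices are used forever. Moreover, stability concerns infinite time at fixed dimension, so a single outlying eigenvalue could decide it.

In this paper we find the threshold of every filter in the lattice, in the limit of large state dimension, for isotropic modes and positive transition probabilities. The answer is simplest for independent, equally likely modes $A_j=aB_j$. Put $\beta=1-\alpha$, where $\alpha$ is the measured fraction of the state. If all clusters have $m>1/\beta$ states, the limiting growth rate is

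$$
a^2\,\frac{m\beta-1}{m-1}\quad\text{for Gaussian }B_j,\qquad a^2\,\frac{m\beta-1}{m-1-\alpha}\quad\text{for random rotations }B_j. \tag{1}
$$

In large dimension the error is bounded if this number is below one and grows exponentially if it is above one. Although the two formulas look alike, the ensembles call for opposite designs when $N$ is large. Gaussian modes favour equal clusters, and rotations favour one large cluster together with small ones.

The tools are the transforms of free probability [2, 11, 14] and strong convergence of random matrices [3, 8]. The formula for a single measurement, Lemma 3.4(b), is a free version of a known formula for random sketches [6]. The main work is to carry these tools through the clustered Riccati equations and to exchange the limits in time and dimension.

Section 2 describes the model, and Section 3 proves the limit theorem. Closed formulas and optimal cluster sizes are derived in Section 4 and illustrated in Section 5.

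## 2 Problem formulation

Consider the MJLS

$$
x_{k+1}=A_{\theta(k)}x_k+G_{\theta(k)}w_k,\qquad y_k=Lx_k+H_{\theta(k)}w_k,
$$

with $x_k\in\mathbb R^n$. The chain $\theta$ has states $1,\dots,N$, transition probabilities $p_{ji}$ and initial probabilities $\pi_i(0)>0$. The noise is white with identity covariance, $x_0$ has covariance $\Psi>0$, and $x_0,w,\theta$ are independent. As in [4], $G_jH_j'=0$ and $H_jH_j'>0$.

Let $S_1,\dots,S_{N_C}$ be a partition of the Markov states. Write $m_\ell=|S_\ell|$ and $m=\max_\ell m_\ell$. A cluster history is a word $\omega=\ell_0\cdots\ell_{k-1}$, and $p_{\omega,j}$ is the probability that this history occurs and $\theta(k)=j$. By [4, Theorem 3.2 and its proof], the mean square error of the CLMMSE is

$$
J_k=\sum_{|\omega|=k}\sum_i\operatorname{tr}Y_{\omega,i},
$$

where $Y_{\emptyset,i}=\pi_i(0)\Psi$ and

$$
Y_{\omega\ell,i}=\sum_{j\in S_\ell}p_{ji}\min_M\Big[(A_j-ML)Y_{\omega,j}(A_j-ML)'+p_{\omega,j}\big(G_jG_j'+MH_jH_j'M'\big)\Big]. \tag{2}
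$$

The minimum is in the semidefinite order. We want to know when $\sup_kJ_k<\infty$ for large $n$.

Let $\Pi$ be the orthogonal projection onto the range of $L'$, and let $(\mathcal M,\tau)$ be a von Neumann algebra with a faithful normal tracial state. A family of matrices *converges strongly* to a family in $\mathcal M$ if the normalized trace and the norm of every $*$-polynomial converge to the corresponding trace and norm. Strong convergence passes to continuous functions of self-adjoint polynomials, in particular to inverses when the limit is invertible. It also gives convergence of extreme eigenvalues [3, Proposition 2.1].

**Assumption 2.1.** We have $A_j=a_jB_j$, and the following hold.

1. The integer $N$, the partition, and the numbers $a_j>0$ and $p_{ji}>0$ do not depend on $n$.
2. As $n\to\infty$, $(B_1,\dots,B_N,\Pi)$ converges strongly to $(b_1,\dots,b_N,e)$, where $b_j=u_jd_j$ and the elements $e,u_1,\dots,u_N,d_1,\dots,d_N$ are $*$-free. Here $e$ is a projection of trace $\alpha\in(0,1)$, and the $u_j$ are Haar unitaries. The $d_j\ge0$ have a common law, trivial kernel, and $\tau(d_j^2)=1$.

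We speak of *Gaussian modes* when the $B_j$ are independent with independent $N(0,1/n)$ entries, and of *rotations* when they are independent and Haar distributed on $SO(n)$. Both satisfy condition 2 almost surely for any deterministic $L$ with $\operatorname{rank}L/n\to\alpha$, as we now explain.

Independent GOE matrices can be adjoined to a strongly convergent deterministic family. Almost surely the enlarged family converges strongly, and the new limits are free semicircular elements, free from the old ones [8, Section 4.2]. Apply this in dimension $2n$ to the block matrix units and $\operatorname{diag}(\Pi,\Pi)$, and take the rescaled off-diagonal blocks as the Gaussian $B_j$. Their limits are free circular elements. These have the form $u_jd_j$, with $d_j^2$ following the Marchenko–Pastur law [14].

For rotations we use the coupling idea of [3]. Let $\Theta$ be the principal logarithm of a Haar rotation, and let $K=(B-B')/\sqrt2$ with $B$ Gaussian. Both are antisymmetric, with laws invariant under orthogonal conjugation. They can therefore be coupled to have their ordered normal forms in the same basis. Let $\varphi:\mathbb R\to[-\pi,\pi]$ be the odd, continuous, nondecreasing function carrying the semicircle law to the uniform law. The spectra of $\mathrm i\Theta$ and $\varphi(\mathrm iK)$ lie in $[-\pi,\pi]$ and become uniformly distributed there, so $\|\mathrm i\Theta-\varphi(\mathrm iK)\|\to0$. Condition 2 follows, with $d_j=1$.

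## 3 Computation of the growth rate

For $Z\ge0$ and $\varepsilon\ge0$, define $Q_\varepsilon(Z)$ by

$$
\langle Q_\varepsilon(Z)\xi,\xi\rangle=\inf_{\eta\in\operatorname{ran}\Pi}\big\{\langle Z(\xi+\eta),\xi+\eta\rangle+\varepsilon\|\eta\|^2\big\}. \tag{3}
$$

Then $Q_0(Z)$ is the shorted operator of [1]. It is the covariance left by an exact measurement, in the sense that $AQ_0(Z)A'=\min_M(A-ML)Z(A-ML)'$. We have

$$
Q_\varepsilon(Z)=Z-Z\Pi(\Pi Z\Pi+\varepsilon)^{-1}\Pi Z,\qquad Q_0(Z)=Z-Z\Pi(\Pi Z\Pi+I-\Pi)^{-1}\Pi Z, \tag{4}
$$

the first for $\varepsilon>0$ and the second whenever the inverse exists.

By (3), $Q_\varepsilon(Z)$ is monotone in $(Z,\varepsilon)$ and continuous along decreasing sequences, and $Q_0$ is positively homogeneous. The same definitions and properties apply in $\mathcal M$, with $e$ in place of $\Pi$ and with monotone limits taken in the strong operator topology.

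Removing the noise from (2) gives

$$
Z_{\emptyset,i}=I,\qquad Z_{\omega\ell,i}=\sum_{j\in S_\ell}p_{ji}A_jQ_0(Z_{\omega,j})A_j'. \tag{5}
$$

Put $\|Z_\omega\|=\max_i\|Z_{\omega,i}\|$ and $\lambda_{\min}(Z_\omega)=\min_i\lambda_{\min}(Z_{\omega,i})$. By monotonicity and homogeneity, the first is submultiplicative and the second supermultiplicative under concatenation of words. Hence the *growth rate*

$$
\gamma_n=\lim_{k\to\infty}U_k^{1/k},\qquad U_k=\sum_{|\omega|=k}\|Z_\omega\|,
$$

exists, and for every $k\ge1$,

$$
\sum_{|\omega|=k}\lambda_{\min}(Z_\omega)\le\gamma_n^k\le U_k. \tag{6}
$$

**Proposition 3.1.** *If $\gamma_n<1$, then $\sup_kJ_k<\infty$. If $\gamma_n>1$, then $J_k^{1/k}\to\gamma_n$.*

**Proof.** Comparing (2) with (5) gives $Y_{\omega,i}\ge cZ_{\omega,i}$ for some $c>0$, so $J_k\ge c\gamma_n^k$.

For the other direction fix $r$. After a history $\omega$, use for $r$ steps the gains that attain the noise-free minima in the first $r$ steps of (5). There are finitely many such gains, so

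$$
Y_{\omega\omega',i}\le\|Y_\omega\|Z_{\omega',i}+C_r\Pr(\omega)I\qquad(|\omega'|=r).
$$

Thus $E_k=\sum_{|\omega|=k}\|Y_\omega\|$ satisfies $E_{k+r}\le U_rE_k+C_r'$. Since $J_k\le nNE_k$, both claims follow by taking $r$ large. $\square$

### Scalar recursion for the limit

For $z\ge0$ in $\mathcal M$, let $r_z$ be the trace of its support projection. For $0<t<r_z$ there is a unique $\lambda>0$ with $\tau(z(z+\lambda)^{-1})=t$, and we set

$$
s_z(t)=\frac{t\lambda}{1-t}.
$$

We also set $s_z(0)=\tau(z)$, and $s_z(t)=0$ for $t\ge r_z$.

On $(0,r_z)$, the function $s_z(t)$ is the reciprocal of the $S$-transform of $z$ at $-t$. It is therefore nonincreasing [2, Proposition 6.8], and it is positive and analytic on $[0,r_z)$. The definition shows that $s_z$ is continuous on $[0,1)$. It also shows that $s_z(t)$ is monotone and homogeneous in $z$, and continuous along decreasing sequences.

The sensor and the singular values of the modes enter only through $\alpha$ and the function

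$$
h(t)=s_{d_1^2}(t)\,\frac{\beta-t}{1-t}\quad(0\le t<\beta),\qquad h(t)=0\quad(t\ge\beta).
$$

It is Lipschitz and nonincreasing, with $h(0)=\beta$. Define functions $s_{\omega,i}$ that vanish on $[1,\infty)$ and are given on $[0,1)$ by $s_{\emptyset,i}=1$ and

$$
s_{\omega\ell,i}(t)=\sup_\mu\ \min_{j\in S_\ell}\ \frac{p_{ji}a_j^2}{\mu_j}\,h(t\mu_j)\,s_{\omega,j}(\alpha+t\mu_j). \tag{7}
$$

Here $\mu$ ranges over the positive probability vectors on $S_\ell$. Write $s_\omega=s_{\omega,1}$ and $F_k=\sum_{|\omega|=k}s_\omega$.

**Example 3.2.** For Gaussian modes $s_{d_1^2}(t)=1-t$, so $h(t)=(\beta-t)_+$. For rotations $h(t)=(\beta-t)/(1-t)$ on $[0,\beta]$. Take Gaussian modes, one cluster $\ell$, $p_{ji}=1/N$, $a_j=1$ and $N\beta>1$. The uniform $\mu$ is optimal in (7), and for $t<1$,

$$
s_\ell(t)=\beta-\frac tN,\qquad s_{\ell\ell}(t)=\Big(\beta-\frac tN\Big)\Big(\beta-\frac\alpha N-\frac t{N^2}\Big).
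$$

**Theorem 3.3.** *Under Assumption 2.1, the limit $\Gamma=\lim_kF_k(0)^{1/k}$ exists and*

$$
\lim_{n\to\infty}\gamma_n=\Gamma.
$$

*Consequently, for all large $n$, the error of the CLMMSE is bounded in time if $\Gamma<1$ and grows exponentially if $\Gamma>1$. Moreover, $\Gamma=0$ if and only if $m\beta\le1$.*

We need four lemmas. From now on, the positive constants $c$ and $C$ may change from line to line, but never depend on $n$, $k$, $\varepsilon$ or the word.

**Lemma 3.4.**

*(a) If $z,d\ge0$ are free and one of them has trivial kernel, then $s_{dzd}=s_{d^2}s_z$.*

*(b) If $z\ge0$ is free from $e$, then for $0\le t<1$,*

$$
s_{Q_0(z)}(t)=\frac{(\beta-t)_+}{1-t}\,s_z(\alpha+t).
$$

*(c) Let $z=\sum_j\zeta_j$ be a finite sum of free, nonzero, positive elements. For $0<t<r_z$ and $\nu=t/s_z(t)$, there are $t_j\in(0,r_{\zeta_j})$ such that*

$$
t_j=\nu\,s_{\zeta_j}(t_j),\qquad \sum_jt_j=t. \tag{8}
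$$

*Furthermore, $s_z(t)=\sup_\mu\min_js_{\zeta_j}(t\mu_j)/\mu_j$ for all $t\in[0,1)$.*

**Proof.** Part (a) is the multiplicativity of the $S$-transform [2, Corollary 6.6].

For (b), suppose first that $z$ is invertible. Then $Q_0(z)$ vanishes on the range of $e$. On the range of $1-e$ it is the inverse of $\zeta=(1-e)z^{-1}(1-e)$. If $\lambda$ corresponds to $t\in(0,\beta)$ for $Q_0(z)$, then $1/\lambda$ corresponds to $\beta-t$ for $\zeta$. The definition gives $s_{z^{-1}}(t)=1/s_z(1-t)$ and $s_{1-e}(t)=(\beta-t)_+/(1-t)$. By (a),

$$
\frac{\beta-t}{\lambda(\alpha+t)}=s_\zeta(\beta-t)=\frac{t}{(\alpha+t)\,s_z(\alpha+t)}.
$$

This is the claim for $0<t<\beta$. It extends to $t=0$ by continuity, and both sides vanish for $t\ge\beta$. For general $z$, apply it to $z+\varepsilon$ and let $\varepsilon\downarrow0$.

For (c), let $\lambda$ correspond to $t$ for $z$. Then $\nu=\tau((z+\lambda)^{-1})$, and $s_z(t)=1/\nu-\lambda$ is the $R$-transform of $z$ at $-\nu$. As $t$ runs over $(0,r_z)$, $\nu$ runs over $(0,\tau(z^{-1}))$, where the endpoint may be infinite. Since $z\ge\zeta_j$, this interval lies in the corresponding interval for each $\zeta_j$. The $R$-transform is additive for small $\nu$ [14], and hence on the whole interval by analyticity. Multiplying by $\nu$ gives (8).

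The choice $\mu_j=t_j/t$ makes every ratio $s_{\zeta_j}(t\mu_j)/\mu_j$ equal to $s_z(t)$. Any other $\mu$ has some $\mu_j\ge t_j/t$, and so cannot do better. At $t=0$ the same argument applies with $\mu_j=\tau(\zeta_j)/\tau(z)$. Finally, if $r_z<1$, letting $\nu\to\infty$ in (8) gives $r_z=\sum_jr_{\zeta_j}$. Both sides therefore vanish for $t\ge r_z$. $\square$

The next lemma bounds the edges of a spectrum in terms of $s_z$.

**Lemma 3.5.** *Let $z\ge0$.*

*(a) If $z$ is free from $e$, then $\|Q_\varepsilon(z)\|\le C(\tau(z)+\varepsilon)$ for all $\varepsilon\ge0$, with $C$ depending only on $\alpha$.*

*(b) If $z$ is free from a projection $q$ and $0<\tau(q)<t<1$, then $qzq\ge c\,s_z(t)\,q$, with $c$ depending only on $\tau(q)$ and $t$.*

*(c) If $1/m<t<1$, a sum of $m$ free copies of $z$ is at least $c\,s_z(t)$, with $c$ depending only on $m$ and $t$.*

**Proof.** We use the law of two free projections [14, Example 3.6.7]. If $q$ and $f$ are free, with traces $\sin^2\phi<\sin^2\psi$ and $\phi,\psi\in[0,\pi/2]$, then

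$$
qfq\ge\sin^2(\psi-\phi)\,q. \tag{9}
$$

(a) Let $f$ be the spectral projection of $z$ for $(2\tau(z)/\alpha,\infty)$. Then $\tau(f)\le\alpha/2$, so $fef\ge cf$ by (9). In (3) take $\eta=-e(fef)^{-1}f\xi$, with the inverse on the range of $f$. We have $\|\eta\|\le C\|\xi\|$ and $f(\xi+\eta)=0$, which gives the bound.

(b) We may assume $s_z(t)>0$. Put $\lambda=(1-t)s_z(t)/t$ and $\delta=(t-\tau(q))/2$. Let $f$ be the spectral projection of $z$ for $(\delta\lambda,\infty)$. Then

$$
t=\tau(z(z+\lambda)^{-1})\le\tau(f)+\delta,
$$

so $\tau(f)\ge\tau(q)+\delta$. Now use $z\ge\delta\lambda f$ and (9).

(c) The mean of $m$ free copies of $z$ has the law of $qzq$ in the algebra compressed by a free projection $q$ of trace $1/m$ [11, Lecture 14]. Apply (b). $\square$

Define $z_{\omega,i}\in\mathcal M$ by (5), with $a_jb_j$ and $e$ in place of $A_j$ and $\Pi$. Define $Z^\varepsilon_{\omega,i}$ and $z^\varepsilon_{\omega,i}$ in the same way, using $Q_\varepsilon$ instead of $Q_0$. Although each step reuses the same $b_j$, freeness is preserved.

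**Lemma 3.6.** *Each $z^\varepsilon_{\omega,i}$, $\varepsilon\ge0$, is free from $e$, and $s_{z_{\omega,i}}=s_{\omega,i}$. Moreover, for $0\le t<1$,*

$$
c\,h(t/m_\ell)\,s_\omega(\alpha+t/m_\ell)\le s_{\omega\ell}(t)\le C\,h(t/m_\ell)\,s_\omega(\alpha+t/m_\ell), \tag{10}
$$

$$
\|z_{\omega\ell}\|\le C\,s_\omega(0). \tag{11}
$$

**Proof.** Let $\mathcal B=W^*(e,d_1,\dots,d_N)$. The $u_j$ generate a free group whose nontrivial elements have trace zero. Hence the algebras $g\mathcal Bg^*$, with $g$ in this group, are free.

Let $\mathcal A_j$ be generated by those $g\mathcal Bg^*$ for which $g$ is a product of the $u_i$, without inverses, beginning with $u_j$. Then $\mathcal B,\mathcal A_1,\dots,\mathcal A_N$ are free. Let $\mathcal A$ be generated by all the $\mathcal A_j$. If $z\ge0$ lies in $\mathcal A$, then $z$ is free from $e$, the element $Q_\varepsilon(z)\in W^*(z,e)$ is free from $d_j$, and

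$$
b_jQ_\varepsilon(z)b_j^*=u_j\big(d_jQ_\varepsilon(z)d_j\big)u_j^*\in\mathcal A_j.
$$

By induction all $z^\varepsilon_{\omega,i}$ lie in $\mathcal A$, and the terms of each sum in (5) are free.

Since all $p_{ji}$ are positive, $z_{\omega,i}\le Cz_{\omega,i'}$ for all $i,i'$. In particular, the terms of such a sum are either all zero or all nonzero. Lemma 3.4 now gives (7).

For a nonnegative, nonincreasing function $f$ we have

$$
\sup_\mu\min_{j\in S_\ell}\frac{f(t\mu_j)}{\mu_j}=m_\ell f(t/m_\ell). \tag{12}
$$

Together with $cs_\omega\le s_{\omega,j}\le Cs_\omega$, this gives (10). Lemma 3.5(a) gives (11). $\square$

The sequence $\bar U_k=\sum_{|\omega|=k}\|z_\omega\|$ is submultiplicative, and $F_k(0)\le\bar U_k\le CF_{k-1}(0)$. Hence $\Gamma$ exists and equals $\lim_k\bar U_k^{1/k}$.

Largest eigenvalues are thus controlled by $F_k(0)$, whereas smallest eigenvalues will be controlled by $F_k(t)$ with $t$ close to one. The key step is to show that these grow at the same rate.

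**Lemma 3.7.** *If $m\beta>1$, then $\limsup_kF_k(t)^{1/k}=\Gamma$ for every $t\in[0,1)$.*

**Proof.** The map $T(t)=\alpha+t/m$ is a contraction with fixed point

$$
t_*=\frac{\alpha m}{m-1}<1,
$$

and $h(1/m)>0$. Call a letter $\ell$ *maximal* if $m_\ell=m$, and call a word maximal if all its letters are.

Given $t,t'\in(t_*,1)$, choose $r$ with $T^r(t)\le t'$. Applying (10) to $r$ maximal letters gives $F_{k+r}(t)\ge cF_k(t')$. Thus $\limsup_kF_k(t)^{1/k}$ takes a single value $\Gamma'$ on $(t_*,1)$. As $F_k$ is nonincreasing, it suffices to prove $\Gamma\le\Gamma'$. Fix $\bar t\in(t_*,1)$.

*Step 1: maximal words.* We claim that

$$
s_\omega(\alpha)\le C\,s_\omega(\bar t)\quad\text{for all maximal }\omega. \tag{13}
$$

For such words $s_{\omega,i}>0$ on $[0,1)$, by (10). Let $\ell$ be maximal and let $t\in[\alpha,1)$. Apply (8) to the sum defining $z_{\omega\ell,i}$. Its $m$ terms have the functions

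$$
f_j(x)=p_{ji}a_j^2\,h(x)\,s_{\omega,j}(\alpha+x).
$$

Let $t_-$ and $t_+$ be the smallest and largest of the $t_j$. The $s_{\omega,j}$ are comparable and nonincreasing, so (8) gives

$$
1\le\frac{t_+}{t_-}\le C\,\frac{h(t_+)}{h(t_-)}\le C.
$$

Since $t_+\ge\alpha/m$, we get $t_-\ge c$. Since $t_-\le1/m$, we get $h(t_+)\ge c$. Hence $t_+\le\beta-\delta$ for some $\delta>0$ independent of $\omega$ and $t$. Decrease $\delta$ so that $\bar t\le1-\delta$, and put

$$
D_\omega=\max_i\ \sup_{[\alpha,1-\delta]}\big(-s_{\omega,i}'/s_{\omega,i}\big).
$$

Differentiating $\log\nu=\log t_j-\log f_j(t_j)$ gives

$$
0<\frac{d\log\nu}{dt_j}=\frac1{t_j}-\frac{h'(t_j)}{h(t_j)}-\frac{s_{\omega,j}'(\alpha+t_j)}{s_{\omega,j}(\alpha+t_j)}\le C+D_\omega.
$$

As $t=\sum_jt_j$, it follows that $dt/d\log\nu\ge m/(C+D_\omega)$. On the other hand,

$$
\frac{d\log\nu}{dt}=\frac1t-\frac{s_{\omega\ell,i}'(t)}{s_{\omega\ell,i}(t)}.
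$$

Therefore $D_{\omega\ell}\le(C+D_\omega)/m$. Since $D_\emptyset=0$ and $m\ge2$, the $D_\omega$ are bounded. Integrating from $\alpha$ to $\bar t$ proves (13).

*Step 2: arbitrary words.* Since $T^r(0)\to t_*$, we can fix $r$ such that

$$
t'=\alpha+\frac{T^r(0)}{m-1}>t_*.
$$

If $\ell$ is not maximal and $|\omega'|=r+1$, then (11) and $r+1$ applications of (10) give

$$
\|z_{\omega\ell\omega'}\|\le C\,s_\omega(t'). \tag{14}
$$

Call a word *almost maximal* if all its letters, except possibly the last $r+1$, are maximal. Let $W_k$ be the sum of $\|z_\omega\|$ over such words of length $k$. For maximal $\omega$, inequalities (11), (10) and (13) give $\|z_{\omega\ell\ell'}\|\le Cs_\omega(\bar t)$. By submultiplicativity, $W_k\le CF_{k-r-3}(\bar t)$ for $k\ge r+3$.

In a word that is not almost maximal, take the last nonmaximal letter $\ell$ followed by at least $r+1$ letters. The word then reads $\omega\ell\omega'\omega''$, with $|\omega'|=r+1$ and $\omega''$ almost maximal, possibly empty. By (14) and submultiplicativity,

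$$
\bar U_k\le W_k+C\sum_{i+j=k-r-2}F_i(t')\,W_j.
$$

Both $F_i(t')$ and $W_j$ have exponential rate at most $\Gamma'$; the former is zero if $t'\ge1$. Hence $\Gamma\le\Gamma'$. $\square$

**Proof of Theorem 3.3.**

*Vanishing of $\Gamma$.* With $T$ as above, iterating (10) and using monotonicity gives

$$
c^k\prod_{i<k}h\big(T^i(0)/m\big)\le F_k(0)\le C^k\prod_{i<k}h\big(T^i(0)/m\big).
$$

The lower bound comes from one maximal word. The arguments of $h$ increase to $\alpha/(m-1)$, read as $\infty$ if $m=1$. So $\Gamma=0$ exactly when $\alpha/(m-1)\ge\beta$, that is, when $m\beta\le1$.

*Upper bound.* For $\varepsilon>0$ we have $Z_{\omega,i}\le Z^\varepsilon_{\omega,i}$. By (4), $Z^\varepsilon_{\omega,i}$ converges strongly to $z^\varepsilon_{\omega,i}$. Lemma 3.5(a) then gives

$$
\limsup_n\|Z_{\omega\ell}\|\le\|z^\varepsilon_{\omega\ell}\|\le C\Big(\max_j\tau(z^\varepsilon_{\omega,j})+\varepsilon\Big).
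$$

By induction on the word, $z^\varepsilon_{\omega,j}$ decreases to $z_{\omega,j}$ as $\varepsilon\downarrow0$. Hence $\limsup_nU_k\le CF_{k-1}(0)$ for every $k$, and (6) yields $\limsup_n\gamma_n\le\Gamma$.

*Lower bound.* We may assume $m\beta>1$. We first show by induction that, whenever $z_\omega\ne0$, the $Z_{\omega,i}$ converge strongly to the $z_{\omega,i}$, jointly with the $B_j$ and $\Pi$.

If $z_{\omega\ell}\ne0$, then $s_\omega(\alpha)>0$ by (10). So each $z_{\omega,j}$ has support of trace greater than $\alpha$. By Lemma 3.5(b), $ez_{\omega,j}e+1-e$ is invertible. The second formula in (4) therefore applies for large $n$ and passes to the limit. This completes the induction.

Now fix a maximal letter $\ell$ and a number $t\in(1/m,\beta)$. For every $\omega$ and $i$,

$$
z_{\omega\ell,i}\ge c\sum_{j\in S_\ell}b_jQ_0(z_{\omega,1})b_j^*.
$$

The $m$ terms are free and identically distributed, with the function $h(\cdot)s_\omega(\alpha+\cdot)$. Lemma 3.5(c) gives $z_{\omega\ell,i}\ge c\,s_\omega(\alpha+t)$. If this bound is positive, then $z_{\omega\ell}\neq0$ and the smallest eigenvalues converge. By (6),

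$$
\liminf_n\gamma_n^{k+1}\ge c\,F_k(\alpha+t)\quad\text{for every }k.
$$

Lemma 3.7 gives $\liminf_n\gamma_n\ge\Gamma$. The statements about the error follow from Proposition 3.1. $\square$

## 4 Properties of the threshold

In this section Assumption 2.1 holds with $p_{ji}=1/N$ and $a_j=a$. The modes are then interchangeable, and only the sizes of the clusters matter.

### 4.1 A linear formula

The functions $s_{\omega,i}$ no longer depend on $i$, so (12) makes the recursion (7) linear. Define a positive operator on $C[0,1]$ by

$$
(\mathcal Lf)(t)=\sum_{\ell=1}^{N_C}m_\ell\,h(t/m_\ell)\,f(\alpha+t/m_\ell),
$$

where the terms with $t\ge m_\ell\beta$ are zero. Then $F_k=(a^2/N)^k\mathcal L^k1$ on $[0,1)$, and $\|\mathcal L^k\|=(\mathcal L^k1)(0)$. Writing $\operatorname{spr}$ for the spectral radius, we obtain

$$
\Gamma=\frac{a^2}{N}\operatorname{spr}(\mathcal L). \tag{15}
$$

A partition minimizing $\operatorname{spr}(\mathcal L)$ therefore has the largest limiting stability threshold in $a$.

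### 4.2 From the Kalman filter to the standard LMMSE

**Corollary 4.1.** *Let $m\beta>1$. Suppose that $N_0$ clusters have size $m$ and that all others satisfy $m_\ell\beta\le\alpha m/(m-1)$. Then*

$$
\Gamma=a^2\,\frac{N_0m}{N}\,h\Big(\frac{\alpha}{m-1}\Big).
$$

**Proof.** At $t_*$ the smaller clusters contribute nothing, so $(\mathcal Lf)(t_*)=N_0m\,h(t_*/m)f(t_*)$. Apply Lemma 3.7 at $t_*$. $\square$

For clusters of equal size this gives (1). The rate is zero, as for the Kalman filter, up to size $1/\beta$. It then increases with $m$ to the LMMSE value at $m=N$. For Gaussian modes with $a^2\beta\le1$, every size gives $\Gamma<1$. If $a^2\beta>1$, the condition $\Gamma<1$ reads

$$
m<\frac{a^2-1}{a^2\beta-1}.
$$

### 4.3 Gaussian modes favour equal clusters

**Theorem 4.2.** *Suppose that $h$ is convex, as it is for Gaussian modes. Moving a state from a larger cluster to a smaller one does not increase $\Gamma$. Hence, for all $\alpha$, $N$ and $N_C$, a partition whose cluster sizes differ by at most one minimizes $\Gamma$ among partitions with $N_C$ clusters.*

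**Proof.** Let $f\in C[0,1]$ be nonnegative, nonincreasing and convex. The function $g(x)=h(x)f(\alpha+x)$ has the same three properties on $[0,\beta]$. It vanishes at $\beta$, so it keeps them when extended by zero. Thus $(\mathcal Lf)(t)=\sum_\ell m_\ell\,g(t/m_\ell)$ also has these properties, and by induction so does $\mathcal L^k1$.

For fixed $t$, the function $x\mapsto x\,g(t/x)$ is convex on $(0,\infty)$. The operator $\widetilde{\mathcal L}$ obtained after the move therefore satisfies $\widetilde{\mathcal L}f\le\mathcal Lf$ for every such $f$. By induction,

$$
\widetilde{\mathcal L}^{k+1}1\le\widetilde{\mathcal L}\mathcal L^k1\le\mathcal L^{k+1}1.
$$

Now use (15). $\square$

### 4.4 Rotations favour one large cluster

For general $h$, put $\Delta(x)=x\,(\beta-h(\alpha/x))$. For rotations,

$$
\Delta(x)=\begin{cases}\beta x,&x\le\alpha/\beta,\\[2pt] \alpha^2x/(x-\alpha),&x\ge\alpha/\beta.\end{cases}
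$$

This function increases up to $\alpha/\beta$ and then decreases strictly to $\alpha^2$. Let $\mathcal S$ be its set of maximizers among the positive integers. Then $\mathcal S=\{1\}$ if $\alpha\le1/2$, and $\mathcal S\subset\{\lfloor\alpha/\beta\rfloor,\lceil\alpha/\beta\rceil\}$ otherwise.

**Theorem 4.3.** *Fix $\alpha$, the law of $d_1$, and $N_C$. As $N\to\infty$, uniformly over partitions with $N_C$ clusters,*

$$
\frac{\Gamma}{a^2}=\beta-\frac1N\sum_\ell\Delta(m_\ell)+O(N^{-2}). \tag{16}
$$

*For rotations and all sufficiently large $N$, every partition that minimizes $\Gamma$ among those with $N_C$ clusters has $N_C-1$ clusters with sizes in $\mathcal S$.*

**Proof.** The function

$$
D(t)=\sum_\ell m_\ell\big(\beta-h(t/m_\ell)\big)
$$

is nonnegative, bounded and Lipschitz on $[0,2]$, uniformly in $N$ and the partition. For $f=1-D/(N\beta)$ we have

$$
(\mathcal Lf)(t)=N\beta-D(t)-\sum_\ell\frac{m_\ell}{N}\,\frac{h(t/m_\ell)}{\beta}\,D(\alpha+t/m_\ell).
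$$

The $\ell$th term of the sum is $(m_\ell/N)\big(D(\alpha)+O(1/m_\ell)\big)$. Hence, uniformly on $[0,1]$,

$$
\mathcal Lf=\big(N\beta-D(\alpha)\big)f+O(1/N).
$$

For large $N$ we have $1/2\le f\le1$. So $\mathcal Lf$ lies between the two functions $(N\beta-D(\alpha)\pm C/N)f$, with $C$ independent of $N$. Iterating these inequalities gives $\operatorname{spr}(\mathcal L)=N\beta-D(\alpha)+O(1/N)$, which is (16).

For rotations, let $\Delta_*>\alpha^2$ be the value of $\Delta$ on $\mathcal S$. There is $\delta>0$ such that $\Delta\le\Delta_*-\delta$ at all other positive integers. The largest cluster has at least $N/N_C$ states, so it contributes $\alpha^2+O(1/N)$ to the sum in (16).

If all other clusters have sizes in $\mathcal S$, that sum is $\alpha^2+(N_C-1)\Delta_*+O(1/N)$. Otherwise it is smaller by at least $\delta-O(1/N)$. For large $N$ this difference outweighs the error in (16). $\square$

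For rotations, equal clusters lower $\Gamma/a^2$ below its LMMSE value by $(N_C-1)\alpha^2/N$, to first order. The optimal clusters lower it by $(N_C-1)\Delta_*/N$. At $\alpha=1/2$ this is twice as much, with the same number of clusters.

## 5 Illustrative example

Take $N=12$ independent, equally likely modes with $a_j=a$, and let $\alpha=1/2$. The table lists the exact values of $\Gamma/a^2$ given by Corollary 4.1 and, in the last row, by Theorem 3.3.

| $N_C$ | Cluster sizes | Gaussian modes | Rotations |
|---|---|---|---|
| 1 | 12 | $5/11\approx0.455$ | $10/21\approx0.476$ |
| 2 | 6, 6 | $2/5=0.400$ | $4/9\approx0.444$ |
| 2 | 11, 1 | $33/80\approx0.413$ | $33/76\approx0.434$ |
| 3 | 4, 4, 4 | $1/3\approx0.333$ | $2/5=0.400$ |
| 3 | 10, 1, 1 | $10/27\approx0.370$ | $20/51\approx0.392$ |
| 4 | 3, 3, 3, 3 | $1/4=0.250$ | $1/3\approx0.333$ |
| 4 | 9, 1, 1, 1 | $21/64\approx0.328$ | $7/20=0.350$ |
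| 6 | 2, 2, 2, 2, 2, 2 | $0$ | $0$ |

For Gaussian modes with $a^2=2.45$ and large $n$, the sizes $(6,6)$ give a bounded error and the sizes $(11,1)$ do not. For rotations with $a^2=2.28$ the opposite holds. Isolating a mode can thus be the better design even though nothing distinguishes that mode from the others.

With four clusters, the equal sizes beat $(9,1,1,1)$ for rotations too. The requirement in Theorem 4.3 that $N$ be large therefore cannot be dropped.

## 6 Concluding remarks

For large systems with isotropic modes and positive transition probabilities, every filter in the lattice of [4] has a deterministic stability threshold, which does not depend on the noise matrices. Clusters of at most $1/(1-\alpha)$ states have the same limiting growth rate as the Kalman filter. For interchangeable modes, the best cluster sizes depend on the singular values of the modes.

The results concern boundedness and exponential growth. They do not settle the critical case $\Gamma=1$, give a rate of convergence in $n$, or rank the errors of two filters that are both stable. The optimal partition for a general chain also remains open, although (7) reduces that problem to one in which the state dimension no longer appears.
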